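# The shadow overlap is a universal loss for non-adaptive single-qubit measurements

Claude

*Autonomous unpublished manuscript*

## 1 Motivation and contribution

Fitting a quantum circuit to an $n$-qubit target $|\psi\rangle$ requires a loss that can be evaluated on the circuit's possibly noisy output $\rho$. Two requirements come before any question about gradients. (i) *Simple measurements.* The loss should be estimated from polynomially many copies, with each qubit measured separately and no feed-forward inside a copy. (ii) *Faithfulness.* A nearly optimal value should force the fidelity $F(\rho)=\langle\psi|\rho|\psi\rangle$ to be close to 1.

The shadow overlap of Huang, Preskill and Soleimanifar (HPS) [2] meets the first requirement. Salah, Cerf and Landman [1] use it to train circuits. They relate its barren plateaus to the Walsh–Hadamard degree of the target, and stress that the second requirement, *certifiability*, is a separate matter. Certifiability is controlled by a relaxation time $\tau$. This is small for typical states [2, 4, 5] and for several structured families, but it can be exponential.

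When it is exponential, could a different loss do better? Sometimes none can. Gupta, He and O'Donnell [3] certify every state with adaptive single-qubit measurements, and construct a state for which adaptivity is necessary. They ask for a classification of the states that need it. We answer both questions.

**Main results.** We prove that **whenever any non-adaptive single-qubit protocol certifies $|\psi\rangle$, a shadow overlap with a classical penalty term does too, at polynomial overhead**. Suppose some protocol detects infidelity $\varepsilon$ with $N$ copies. Then there are a shadow overlap observable $L$, taken in a mixture of product measurements, and a bounded penalty $v\ge0$ on bit strings, such that

$$\mathbb I-|\psi\rangle\langle\psi|\ \le\ 360\,n^2\varepsilon N\,(\mathbb I-L)+v(Z),\qquad \langle\psi|v(Z)|\psi\rangle\le9\varepsilon .$$

The right-hand side is a loss that bounds the infidelity of every state and is small at the target. There is no assumption on the target or on the ansatz.

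Our contributions are:

i) this universality theorem (Theorem 1);

ii) the classification asked for in [3]: **a state needs adaptivity exactly when it is a cat state**, meaning that it splits, possibly at random, into two parts that no product measurement makes interfere (Theorem 2);

iii) a characterization, up to a factor $O(n^2)$, of the best relaxation time attainable without a penalty (Theorem 3);

iv) a proof that the shadow overlap in random bases dominates every local loss minimized by the target, which gives $\tau=O(n)$ for all gapped local ground states (Theorem 4).

**Earlier work.** Shadow overlaps in rotated bases appear in [4, 5, 6]. The easy half of Theorem 2, that lack of interference prevents certification, is the mechanism of the lower bound in [3]. Mao et al. [8] show that a small $\tau$ gives large Fisher information, and Theorem 3 supplies the converse. Polynomial relaxation times are obtained in [2] for sign-free gapped ground states, with several qubits left unmeasured. An extension beyond the sign-free case is discussed in [7], based on [11].

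Changing the basis one qubit at a time is an idea we take from the gate-by-gate sampler of Bravyi, Gosset and Liu [9]. Our criterion is a many-body analogue of the relation between Cheeger constants and stable Gabor phase retrieval [10]. The new ingredient is Lemma 1: a shadow overlap near 1 makes *nonlinear* operations on amplitudes almost commute with changes of basis.

## 2 The shadow overlap loss in product bases

A *product measurement* is a tuple $b=(V_1,\dots,V_n)$ of isometries $V_k:\mathbb C^2\to\mathbb C^{m_k}$. Put $V_b=\bigotimes_kV_k$ and $\psi_b=V_b\psi$, so that outcome $x$ has probability $q_b(x)=|\psi_b(x)|^2$. Every product of finite-outcome qubit POVMs is a coarse-graining of such a measurement. We call $b$ a *basis* if all $V_k$ are unitary. The computational basis is denoted $Z$, and $q=q_Z$.

Fix a qubit $k$. If the other qubits give outcome $z$, with POVM element $E_z$, the target leaves an unnormalized vector $\psi_{k,z}\in\mathbb C^2$. Let $\Pi_{k,z}$ project onto its span, with $\Pi_{k,z}=0$ if the vector vanishes, as in [2]. Define

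$$h_{k,b}=\sum_zE_z\otimes\Pi_{k,z},\qquad D_{k,b}(\rho)=\operatorname{tr}\rho\,(\mathbb I-h_{k,b}).$$

Neither depends on $V_k$. If qubit $k$ is measured in a random Pauli basis with result $|s\rangle$, then $\omega=\operatorname{tr}\Pi_{k,z}(3|s\rangle\langle s|-\mathbb I)\in[-1,2]$ has mean $\operatorname{tr}\rho h_{k,b}$. Computing $\omega$ takes two amplitudes of $\psi$ on product vectors.

A *schedule* $\nu$ is a distribution over pairs $(k,b)$. Its shadow overlap observable is $L_\nu=\mathbb E_\nu h_{k,b}$, and its *deficit* is $D_\nu(\rho)=1-\operatorname{tr}\rho L_\nu$. The loss of [1] is the case of uniform $k$ and $b=Z$. The *relaxation time* $\tau(\nu)$ is the least $\tau$ with $\mathbb I-|\psi\rangle\langle\psi|\le\tau(\mathbb I-L_\nu)$.

We compare two quantities attached to the target.

- $\tau_\eta$ is the infimum of all $\tau\ge0$ for which some schedule $\nu$ and some $v:\{0,1\}^n\to[0,3]$ satisfy
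$$\mathbb I-|\psi\rangle\langle\psi|\le\tau(\mathbb I-L_\nu)+v(Z),\qquad\langle\psi|v(Z)|\psi\rangle\le\eta,\tag{1}$$
where $v(Z)=\sum_xv(x)|x\rangle\langle x|$.
- $N_\varepsilon$ is the least number of copies with which a protocol accepts $\psi$ with probability at least $2/3$, and accepts every $\rho$ with $F(\rho)\le1-\varepsilon$ with probability at most $1/3$. Each copy undergoes a product measurement, which may depend on the outcomes from earlier copies. Classical computation is unrestricted.

Any loss that can be estimated from $N$ product-measured copies, precisely enough to detect infidelity $\varepsilon$, shows that $N_\varepsilon\le N$.

Writing $p_b$ for the outcome distribution of $\rho$, we use the squared Hellinger distance

$$d_b(\rho)^2=\sum_x\Big(\sqrt{p_b(x)}-\sqrt{q_b(x)}\Big)^2,$$

which is continuous and convex in $\rho$.

We also use the minimax theorem [12]. For any family of continuous convex functions $g_b$ on a compact convex subset of a Euclidean space, $\min_x\sup_bg_b(x)=\sup_\mu\min_x\mathbb E_{b\sim\mu}g_b(x)$, where $\mu$ ranges over finitely supported distributions. For a bi-affine function on two such sets, both optima are attained.

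## 3 Transport between bases

Fix $\rho$ and a purification $\Phi=\sum_x|x\rangle\otimes\Phi(x)$, with $\Phi(x)$ in a finite-dimensional Hilbert space $\mathcal K$. Let $\Phi_b=(V_b\otimes\mathbb I)\Phi$. Given a function $S:\mathcal K\to\mathbb C$, define

$$f_b(x)=\frac{\Phi_b(x)}{\psi_b(x)}\in\mathcal K,\qquad T_b(x)=S\big(f_b(x)\big)\,\psi_b(x),$$

with $f_b(x)=0$ when $\psi_b(x)=0$. Thus $T_b$ is the target, reweighted by a function of the ratio between the two states. We allow $S$ to be random, and assume that for some $a>0$ and $0<\alpha\le1$,

$$\mathbb E_S|S(w)-S(w')|^2\le a^2\|w-w'\|^{2\alpha}\quad\text{for all }w,w'\in\mathcal K.\tag{2}$$

For nonlinear $S$, the vectors $T_b$ need not describe one state in different bases. A small deficit forces them to do so approximately.

**Lemma 1 (One qubit).** *Let the product measurements $c,c'$ differ only on qubit $k$, with $V_{c'}=WV_c$ for an isometry $W$ acting on the $k$-th outcome. Then*

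$$\big(\mathbb E_S\|WT_c-T_{c'}\|^2\big)^{1/2}\le2a\,D_{k,c}(\rho)^{\alpha/2}.$$

*Moreover, $\sum_{x:\,\psi_c(x)=0}\|\Phi_c(x)\|^2\le D_{k,c}(\rho)$.*

*Proof.* Write $D=D_{k,c}(\rho)$. Given the outcome $z$ of the other qubits, the purification leaves a vector $\Phi_{k,z}\in\mathbb C^2\otimes\mathcal K$. Split it using $\Pi_{k,z}$:

$$\Phi_{k,z}=\psi_{k,z}\otimes t_z+r_z,\qquad t_z\in\mathcal K,\qquad\sum_z\|r_z\|^2=D.$$

Let $e$ be either $c$ or $c'$, and apply its $k$-th isometry. For an outcome $x$ that equals $z$ away from $k$, this gives

$$\Phi_e(x)=\psi_e(x)\,t_z+r_e(x),\qquad\sum_x\|r_e(x)\|^2=D.$$

This proves the last claim. It also shows that $\sum_xq_e(x)\|f_e(x)-t_z\|^2\le D$.

Put $\widetilde T_e(x)=S(t_z)\psi_e(x)$. By (2) and Jensen's inequality, $\mathbb E_S\|T_e-\widetilde T_e\|^2\le a^2D^\alpha$. The factor $S(t_z)$ does not depend on the $k$-th outcome, so $W\widetilde T_c=\widetilde T_{c'}$ exactly. The triangle inequality concludes. ∎

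For $b=(V_1,\dots,V_n)$, let $b[k]=(V_1,\dots,V_k,\mathbb I,\dots,\mathbb I)$. Given a distribution $\mu$ over product measurements, its *hybrid schedule* $\hat\mu$ is the law of $(k,b[k])$, with $k$ uniform and $b\sim\mu$ independent.

**Proposition 1 (Transport).**

$$\mathbb E_{b\sim\mu}\,\mathbb E_S\|V_bT_Z-T_b\|^2\le4a^2n^2\,D_{\hat\mu}(\rho)^\alpha .$$

*Proof.* Let $W_k$ apply $V_k$ to the $k$-th factor. Then

$$V_bT_Z-T_b=\sum_{k=1}^nW_n\cdots W_{k+1}\big(W_kT_{b[k-1]}-T_{b[k]}\big).$$

By Lemma 1, the root mean square of its norm is at most $2a\sum_kD_{k,b[k]}(\rho)^{\alpha/2}$. Square this, apply Cauchy–Schwarz to the sum, and apply Jensen's inequality to the average over $k$ and $b$. ∎

We will use Proposition 1 to show that $f_Z$ is nearly constant, as measured by its *spread*

$$Q(\rho)=\mathbb E_{x,y\sim q}\Big[1-e^{-\|f_Z(x)-f_Z(y)\|^2/2}\Big],$$

where $x$ and $y$ are independent. The next lemma turns a bound on the spread into a loss.

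**Lemma 2 (From spread to fidelity).** *Let $0<\eta\le1$. If $9Q(\rho)\le\tau D_\nu(\rho)+\eta$ for all $\rho$, then (1) holds for some $v:\{0,1\}^n\to[0,3]$.*

*Proof.* Let $p(x)=\langle x|\rho|x\rangle=\|\Phi(x)\|^2$. Let $g(x)$ be the point nearest to $f_Z(x)$ in the ball of radius $\sqrt2$ around 0. For every $x$,

$$\|\Phi(x)-\psi(x)g(x)\|^2=\Big(\sqrt{p(x)}-\sqrt{2q(x)}\Big)_+^2\le\big(p(x)-2q(x)\big)_+ .$$

We have $1-F(\rho)=\min_{t\in\mathcal K}\|\Phi-\psi\otimes t\|^2$. Choosing $t=\mathbb E_qg$ gives

$$1-F(\rho)\le2\sum_x\big(p(x)-2q(x)\big)_++\mathbb E_{x,y\sim q}\|g(x)-g(y)\|^2.$$

The number $s=\|g(x)-g(y)\|^2$ is at most $8$ and at most $\|f_Z(x)-f_Z(y)\|^2$. By concavity, $s\le9(1-e^{-s/2})$ on $[0,8]$. The last term is therefore at most $9Q(\rho)$.

Hence for each $\rho$ there is a function $u:\{0,1\}^n\to[0,1]$ with

$$1-F(\rho)\le\tau D_\nu(\rho)+2\sum_xu(x)\big(p(x)-2q(x)\big)+\eta .$$

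The difference of the two sides is affine in $\rho$ and in $u$. By minimax, a single $u$ works for all $\rho$.

Let $\bar u=\mathbb E_qu$. Taking $\rho=|\psi\rangle\langle\psi|$ shows that $2\bar u\le\eta$. The function $v=2u+(\eta-4\bar u)_+$ takes values in $[0,3]$ and satisfies the operator inequality in (1). Its mean is $\mathbb E_qv=\max(2\bar u,\eta-2\bar u)\le\eta$. ∎

## 4 The certifiability criterion

Below, $\xi$ is a standard Gaussian vector in $\mathcal K$, viewed as a real Euclidean space. We take for $S$ a random Fourier feature [13] or a thresholded version of one.

**Theorem 1 (Universality).** *For every target and every $0<\varepsilon\le1/9$,*

$$\tau_{9\varepsilon}\le360\,n^2\varepsilon N_\varepsilon .$$

*Conversely, $N_{2\eta}=O\big((1+\tau_\eta)^2/\eta^2\big)$ for $0<\eta\le1/2$. Both statements also hold when protocols and schedules are restricted to Pauli bases.*

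*Proof.* Let $N=N_\varepsilon$.

*Step 1: extract a fixed measurement distribution.* Suppose $F(\rho)\le1-\varepsilon$, and let $s=\sup_bd_b(\rho)^2$. After any history, the next outcome distributions under $\rho$ and $\psi$ have Bhattacharyya coefficient at least $1-s/2$. By induction, the full transcripts have coefficient $B\ge(1-s/2)^N$. Their total variation distance is at most $\sqrt{1-B^2}\le\sqrt{Ns}$. It is also at least $1/3$, so $s\ge1/(9N)$.

The set $\{\rho:F(\rho)\le1-\varepsilon\}$ is compact and convex. Minimax gives one $\mu$ with $\mathbb E_\mu d_b(\rho)^2\ge1/(10N)$ throughout this set.

If a state $\sigma$ has infidelity $\delta\ge\varepsilon$, apply this to $\frac\varepsilon\delta\sigma+(1-\frac\varepsilon\delta)|\psi\rangle\langle\psi|$. Convexity gives $\delta\le10N\varepsilon\,\mathbb E_\mu d_b(\sigma)^2$. Therefore every state $\sigma$ satisfies

$$1-F(\sigma)\le\varepsilon+10N\varepsilon\,\mathbb E_\mu d_b(\sigma)^2.\tag{3}$$

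*Step 2: build a state that imitates the target.* Now let $\rho$ be arbitrary. Take $S(w)=e^{i\xi\cdot w}$, which satisfies (2) with $a=\alpha=1$. Then $T_Z$ is a unit vector, and we set $\sigma=\mathbb E_\xi|T_Z\rangle\langle T_Z|$.

Since $|T_b(x)|=|\psi_b(x)|$ for all $x$, we have $d_b(T_Z)\le\|V_bT_Z-T_b\|$. Convexity and Proposition 1 give

$$\mathbb E_\mu d_b(\sigma)^2\le4n^2D_{\hat\mu}(\rho).$$

The Gaussian characteristic function gives

$$F(\sigma)=\mathbb E_\xi\Big|\sum_xq(x)e^{i\xi\cdot f_Z(x)}\Big|^2=1-Q(\rho).$$

Inserting both into (3) yields $9Q(\rho)\le9\varepsilon+360\,n^2\varepsilon N\,D_{\hat\mu}(\rho)$. Lemma 2 proves the first claim.

*Step 3: the converse.* The right-hand side of (1) has expectation at most $\eta$ on $\psi$, and at least $2\eta$ on any state of infidelity at least $2\eta$. By Hoeffding's inequality, $O((1+\tau)^2/\eta^2)$ samples of $\omega$ and of $v(x)$ estimate it within $\eta/3$ with probability at least $2/3$. All the measurements involved are product measurements.

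Finally, hybrids of Pauli bases are Pauli bases, so the proof applies unchanged to the restricted setting. ∎

Step 2 is the reason for universality. A state that fools only the shadow overlap is converted into another state, with the same bit-string probabilities as $\psi$, that imitates the *entire* outcome distribution of the original measurements.

We next identify the targets for which no protocol exists. For $A\subseteq\{0,1\}^n$, let $\psi_A=\sum_{x\in A}\psi(x)|x\rangle$, so that $\psi=\psi_A+\psi_{A^c}$. The *interference* of the two parts under $b$ is

$$I_b(A)=\sum_x\big|(V_b\psi_A)(x)\big|\,\big|(V_b\psi_{A^c})(x)\big| .$$

It is small when the outcome reveals which part was present. Call $A$ *balanced* if $\varepsilon\le q(A)\le1-\varepsilon$, and define

$$I_\varepsilon=\min_{\text{law of }A}\ \sup_b\ \mathbb E_AI_b(A),$$

where the minimum runs over distributions on balanced sets. If there is no balanced set, put $I_\varepsilon=1$. We call $\psi$ a *cat state* when $I_\varepsilon$ is superpolynomially small.

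**Theorem 2 (Cat states are the only obstruction).** *For every target,*

$$N_\varepsilon\ge\frac1{6I_\varepsilon}\quad(0<\varepsilon\le\tfrac12),\qquad\qquad\tau_{60\varepsilon}\le\frac1{\varepsilon^3}\Big(\frac{60n}{I_\varepsilon}\Big)^4\quad(0<\varepsilon\le\tfrac1{60}).$$

*Proof.* The first bound is trivial if no set is balanced. Otherwise draw $A$ from an optimal law, and let $\rho$ be the resulting mixture of the states $\psi_A-\psi_{A^c}$. Its fidelity is at most $(1-2\varepsilon)^2\le1-\varepsilon$. Under any $b$, its outcome distribution is within total variation distance $2\,\mathbb E_AI_b(A)\le2I_\varepsilon$ of $q_b$. Coupling the two experiments copy by copy gives $2I_\varepsilon N_\varepsilon\ge1/3$. In particular $I_\varepsilon>0$, since Pauli tomography makes $N_\varepsilon$ finite.

For the second bound, minimax gives a $\mu$ with $\mathbb E_\mu I_b(A)\ge I_\varepsilon/2$ for every balanced $A$. Fix $\rho$ and write $D=D_{\hat\mu}(\rho)$. With $\theta$ uniform on $[0,2\pi)$, let

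$$S(w)=\mathbf 1\big[\cos(\xi\cdot w+\theta)\ge0\big].$$

Given $\xi$, the values $S(w)$ and $S(w')$ differ with probability $\vartheta/\pi$, where $\vartheta$ is the distance from $\xi\cdot(w-w')$ to $2\pi\mathbb Z$. Since $1-\cos\vartheta\le\vartheta\le|\xi\cdot(w-w')|$,

$$\frac{1-e^{-\|w-w'\|^2/2}}\pi\le\mathbb E_S|S(w)-S(w')|^2\le\|w-w'\|.\tag{4}$$

So (2) holds with $a=1$ and $\alpha=1/2$.

Here $T_Z=\psi_A$ for the random set $A=\{x:S(f_Z(x))=1\}$. Likewise, $T_b$ is the restriction of $\psi_b$ to some set $B$ of outcomes. Put $r=V_b\psi_A-T_b$. Then $V_b\psi_A=r$ outside $B$, and $V_b\psi_{A^c}=-r$ on $B$. Cauchy–Schwarz gives

$$I_b(A)\le\|r\|\big(\|\psi_A\|^2+\|\psi_{A^c}\|^2\big)^{1/2}=\|r\|.$$

By Proposition 1, $\mathbb E_S\mathbb E_\mu I_b(A)\le2nD^{1/4}$. By the choice of $\mu$, the set $A$ is therefore balanced with probability at most $4nD^{1/4}/I_\varepsilon$.

The quantity $2q(A)(1-q(A))$ is always at most $1/2$, and is at most $2\varepsilon$ when $A$ is not balanced. The left inequality in (4) now gives

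$$\frac{Q(\rho)}\pi\le\mathbb E_S\big[2q(A)(1-q(A))\big]\le2\varepsilon+\frac{2nD^{1/4}}{I_\varepsilon}.$$

Thus $9Q(\rho)\le59\varepsilon+y$, where $y=60nD^{1/4}/I_\varepsilon$. Use $y\le\varepsilon+y^4/\varepsilon^3$ and apply Lemma 2. ∎

Theorems 1 and 2 give the classification.

**Corollary 1.** *For any family of targets, if one of $N_\varepsilon$, $\tau_\varepsilon$ and $1/I_\varepsilon$ is bounded by $\mathrm{poly}(n,1/\varepsilon)$ for all $0<\varepsilon\le 1/2$, then all three are.*

$$\text{some faithful loss exists}\iff\text{a penalized shadow overlap is faithful}\iff\text{not a cat state}$$

The penalty can be dropped exactly when product measurements detect small coherent errors at the optimal rate in the infidelity. Let $\kappa(\mu)$ be the largest $\kappa$ such that

$$\mathbb E_\mu d_b(\phi)^2\ge\kappa\,(1-F(\phi))\quad\text{for all pure states }\phi.$$

Then $O(1/(\kappa\varepsilon))$ copies distinguish $\psi$ from any given pure state of infidelity $\varepsilon$. Note that $\kappa\le2$.

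**Theorem 3 (Relaxation time without penalty).** *For every target,*

$$\frac1{12\,\sup_\mu\kappa(\mu)}\le\inf_\nu\tau(\nu)\le\frac{10\,n^2}{\sup_\mu\kappa(\mu)} .$$

*If $\mu$ is the uniformly random Pauli measurement and $\nu$ draws a uniform $k$ and an independent $b\sim\mu$, then $1/(12\kappa(\mu))\le\tau(\nu)\le10n/\kappa(\mu)$.*

*Proof. Upper bounds.* It suffices to bound the infidelity of a pure state $\phi$, so take $\mathcal K=\mathbb C$. In any basis $b$,

$$1-F(\phi)=\operatorname{Var}_{q_b}(\operatorname{Re}f_b)+\operatorname{Var}_{q_b}(\operatorname{Im}f_b)+\sum_{x:\,\psi_b(x)=0}|\phi_b(x)|^2.\tag{5}$$

Let $S(w)=e^{it\operatorname{Re}w}$ with $t>0$, which satisfies (2) with $a=t$ and $\alpha=1$. The unit vector $Y_b=V_b^\dagger T_b$ has infidelity $t^2\operatorname{Var}_{q_b}(\operatorname{Re}f_b)+o(t^2)$.

For a general $\mu$, write $\kappa=\kappa(\mu)$. Proposition 1 gives $\kappa\,(1-F(Y_Z))\le4t^2n^2D_{\hat\mu}(\phi)$. Letting $t\to0$ bounds the first term of (5), for $b=Z$, by $4n^2D_{\hat\mu}(\phi)/\kappa$. The choice $S(w)=e^{it\operatorname{Im}w}$ bounds the second term in the same way. By Lemma 1, the third term is at most $D_{1,Z}(\phi)\le nD_{\hat\mu}(\phi)$. Hence $\tau(\hat\mu)\le8n^2/\kappa+n\le10n^2/\kappa$.

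For the random Pauli measurement, let $b,b'$ be independent, and let $b^{(k)}$ be $b$ with its $k$-th basis redrawn. The Efron–Stein inequality [14] gives $\mathbb E\|Y_b-Y_{b'}\|^2\le\sum_k\mathbb E\|Y_b-Y_{b^{(k)}}\|^2$. By Lemma 1 this is at most $4t^2nD_\nu(\phi)$. Since $d_{b'}(Y_b)\le\|Y_b-Y_{b'}\|$, letting $t\to0$ yields

$$\kappa\,\mathbb E_b\operatorname{Var}_{q_b}(\operatorname{Re}f_b)\le4nD_\nu(\phi),$$

and likewise for the imaginary part. Averaging (5) over $b$ gives $\tau(\nu)\le8n/\kappa+1\le10n/\kappa$.

*Lower bounds.* Given $\nu$, let $\mu$ draw $(k,b)\sim\nu$ and replace $V_k$ by a random Pauli basis. Fix $k$, $b$ and $z$, and put

$$\lambda=\|\psi_{k,z}\|^2,\qquad\lambda'=\|\phi_{k,z}\|^2,\qquad\delta=\|(\mathbb I-\Pi_{k,z})\phi_{k,z}\|^2\le\lambda'.$$

We claim that $z$ contributes at least $\delta/12$ to the squared Hellinger distance, on average over the three Pauli bases. We may assume $\delta>0$. The matrix $M=|\psi_{k,z}\rangle\langle\psi_{k,z}|-|\phi_{k,z}\rangle\langle\phi_{k,z}|$ satisfies

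$$\operatorname{tr}M^2=(\lambda-\lambda')^2+2\lambda\delta\ge\delta\,\frac{\lambda^2+\lambda'^2}{\lambda'}\ge\frac{\delta(\lambda+\lambda')}2 .$$

Summing over the six Pauli eigenstates $e$ gives $\sum_e\langle e|M|e\rangle^2=\operatorname{tr}M^2+(\operatorname{tr}M)^2$. Therefore

$$\frac13\sum_e\big(|\langle e|\psi_{k,z}\rangle|-|\langle e|\phi_{k,z}\rangle|\big)^2\ge\frac13\cdot\frac{\operatorname{tr}M^2}{2(\lambda+\lambda')}\ge\frac\delta{12}.$$

Summing over $z$ and averaging gives $\mathbb E_\mu d_b(\phi)^2\ge D_\nu(\phi)/12\ge(1-F(\phi))/(12\tau(\nu))$. ∎

The upper bounds use only smooth curves of pure states through $\psi$. They therefore hold whenever the classical Fisher information of $\mu$ is at least $\kappa$ times the quantum Fisher information along every such curve. This is the converse to [8]. An infinitesimal guarantee for pure states thus gives a global guarantee for all mixed states.

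## 5 Types of quantum states with a faithful loss

To show that a shadow overlap works, it now suffices to exhibit any protocol. No analysis of a Markov chain is needed.

For example, let $\psi$ be the unique ground state, with gap $\gamma$, of a sum $H=\sum_Pc_PP$ of Pauli strings of arbitrary weight. Put $\Lambda=\sum_P|c_P|$. Measuring a string drawn with probability $|c_P|/\Lambda$ estimates the energy, so $N_\varepsilon=O(\Lambda^2/(\gamma\varepsilon)^2)$. Theorem 1 gives $\tau_{9\varepsilon}=O(n^2\Lambda^2/(\gamma^2\varepsilon))$ using Pauli bases only. Taking $H=-\sum_kU\sigma^z_kU^\dagger$, this is polynomial for

- *stabilizer states*;
- *pure fermionic Gaussian states*;
- *outputs of one-dimensional circuits of depth $O(\log n)$*.

For local Hamiltonians we can remove the penalty and use a schedule that does not depend on the target. Let $L_{\rm Haar}$ be the shadow overlap with uniform $k$ and independent Haar-random bases.

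**Theorem 4 (Domination of local losses).** *Let $\psi$ be a ground state, with energy $E_0$, of $H=\sum_jH_j$. Suppose that each $H_j$ acts on a set $X_j$ of at most $s$ qubits, and that $\sum_{j:\,k\in X_j}\|H_j\|\le J$ for every $k$. Then*

$$H-E_0\le C_s\,Jn\,(\mathbb I-L_{\rm Haar}),$$

*where $C_s$ depends only on $s$. If the ground state is unique with gap $\gamma$, the relaxation time is at most $C_sJn/\gamma$.*

*Proof.* We start with two facts about a unit vector $\chi$ on $m\le s$ qubits, in a Haar-random product basis $b$.

(a) *For every outcome $x$, $\mathbb E|\chi_b(x)|^{-1}\le(2\sqrt2)^m$.* For a Haar-random $e\in\mathbb C^2$ and a fixed unit vector $e_0$, the variable $|\langle e|e_0\rangle|^2$ is uniform on $[0,1]$. Hence $\mathbb E|\langle e|e_0\rangle|^{-1}=2$. Take for $e_0$ the leading eigenvector of the first qubit's marginal. Then $\|(\langle e|\otimes\mathbb I)\chi\|\ge|\langle e|e_0\rangle|/\sqrt2$. Iterate over the qubits.

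(b) *The operator $G_\chi=\sum_k\mathbb E_b(\mathbb I-h_{k,b})$ built from the target $\chi$ satisfies $G_\chi\ge c_s(\mathbb I-|\chi\rangle\langle\chi|)$, for some $c_s>0$ depending only on $s$.* Almost surely all amplitudes $\chi_b(x)$ are nonzero, so $G_\chi$ is continuous in $\chi$ by dominated convergence. If $G_\chi\phi=0$, then for almost every $b$ the ratio $\phi_b/\chi_b$ agrees across every edge of the hypercube, so $\phi\propto\chi$. The second-lowest eigenvalue of $G_\chi$ is thus positive and continuous on a compact sphere.

Now fix a pure state $\phi$ and a basis in which $\psi$ has no zero amplitude. We omit the subscript $b$. For a real function $g$, the equation $H\psi=E_0\psi$ gives the standard identity

$$\langle g\psi|H-E_0|g\psi\rangle=-\frac12\sum_{x,y}\overline{\psi(x)}H_{xy}\psi(y)\,\big(g(x)-g(y)\big)^2.$$

Write $\phi=(\operatorname{Re}f)\psi+i(\operatorname{Im}f)\psi$. Since $H-E_0\ge0$, its quadratic form at $\phi$ is at most twice the sum of its values at the two summands. Hence

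$$\langle\phi|H-E_0|\phi\rangle\le\sum_j\|H_j\|\sum_{x=y\text{ outside }X_j}|\psi(x)|\,|\psi(y)|\,|f(x)-f(y)|^2.\tag{6}$$

Fix $j$, the bases outside $X_j$, and an outcome $z$ outside $X_j$. Write the conditional vectors on $X_j$ as $\phi_z=t\psi_z+r$ with $r\perp\psi_z$. Then $f-t=r/\psi_z$, so each corresponding term of the inner sum in (6) is at most

$$2\|r\|^2\,\|\psi_z\|\Big(\frac1{|\psi(x)|}+\frac1{|\psi(y)|}\Big).$$

There are at most $4^s$ such terms. By (a), their sum has mean at most $4^{s+1}(2\sqrt2)^s\|r\|^2$ over the bases on $X_j$. By (b), $c_s\|r\|^2\le\langle\phi_z|G_\chi|\phi_z\rangle$ with $\chi=\psi_z/\|\psi_z\|$.

Summing this last quadratic form over $z$ and averaging over the outside bases gives $\sum_{k\in X_j}\mathbb E_bD_{k,b}(\phi)$. Averaging (6) therefore yields $\langle\phi|H-E_0|\phi\rangle\le C_sJ\sum_k\mathbb E_bD_{k,b}(\phi)$, which is the claim. ∎

In particular, $\tau=O(n)$ for every gapped local ground state, with any signs and any geometry. This includes every output of a constant-depth circuit. The order is optimal for this schedule, since a product state has $\tau=n$. Even without a gap, a shadow overlap of $1-\delta$ bounds the excess energy per qubit by $C_sJ\delta$.

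In the other direction, very simple states can be cat states. Let $n=3m$, let $|W\rangle=(|100\rangle+|010\rangle+|001\rangle)/\sqrt3$, and consider

$$|\psi^{(w)}\rangle=\sqrt{1-w}\,|000\rangle^{\otimes m}+\sqrt w\,|W\rangle^{\otimes m}.$$

**Proposition 2 (Two limits).** *There is an absolute constant $0<\beta<1$ with the following properties.*

1. *For $w=1/2$, we have $N_{1/2}\ge\beta^{-m}/3$.*
2. *For $w=\beta^m$, the state $|W\rangle^{\otimes m}$ has fidelity $\beta^m$ and deficit at most $\beta^{m/2-1}$ under every schedule. Yet $N_\varepsilon=O(1/\varepsilon)$ for fixed $\varepsilon$ and large $m$. The penalty in Theorem 1 therefore cannot be omitted.*

*Proof.* The POVM elements of a qubit isometry have the form $p_i(\mathbb I+e_i\cdot\vec\sigma)$. They define a probability measure of mean zero on the Bloch sphere. Relative to three such measures, a three-qubit state $\chi$ has outcome density

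$$P_\chi(e_1,e_2,e_3)=\langle\chi|\textstyle\bigotimes_{i=1}^3(\mathbb I+e_i\cdot\vec\sigma)|\chi\rangle .$$

The coefficient $\int\sqrt{P_{000}P_W}$ is continuous on the weakly compact set of triples of mean-zero probability measures. Let $\beta>0$ be its maximum.

If $\beta=1$, the two densities agree on the product of the supports of a maximizing triple. The one-qubit marginals give $1+e^z=1+e^z/3$, so every support lies in the equator. The two-qubit marginals then give $1=1+\frac23e_i\cdot e_j$ for $i\ne j$. This requires three mutually orthogonal unit vectors in a plane. Hence $\beta<1$.

For part 1, take $A=\{0^n\}$. The interference factorizes over blocks, so $I_b(A)\le\beta^m/2$ for all $b$. Apply Theorem 2.

For part 2, fix $(k,b)$. Let $\chi_z$ and $\phi_z$ be the conditional vectors of $|0^n\rangle$ and $|W\rangle^{\otimes m}$ on qubit $k$. The distance from $\phi_z$ to the span of $\sqrt{1-w}\,\chi_z+\sqrt w\,\phi_z$ is at most $\|\phi_z\|$, and also at most $w^{-1/2}\|\chi_z\|$. Thus

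$$D_{k,b}\le w^{-1/2}\sum_z\|\chi_z\|\,\|\phi_z\|\le w^{-1/2}\beta^{m-1}=\beta^{m/2-1}.$$

On the other hand, the target is within trace distance $\sqrt w$ of $|0^n\rangle$. For large $m$, it is certified by measuring $\lceil3/\varepsilon\rceil$ copies in the $Z$ basis and accepting when every outcome is $0^n$. ∎

## 6 Scope of the results

These results concern faithfulness. They do not assert the absence of barren plateaus, which remains the separate question studied in [1].

The schedule and penalty of Theorems 1 and 2 come from minimax arguments. We give no efficient way to find them, and $v$ may be hard to evaluate. Theorems 3 and 4 use no penalty. Their schedules are explicit, given $\mu$ in the case of Theorem 3. In every case, evaluating the shadow overlap requires target amplitudes in the product bases used, which is stronger access than the single-basis queries of [1, 2].

We do not know whether the factor $n^2$ is optimal.
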